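\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\newtheorem*{assumptionA}{Assumption A}
\newtheorem*{assumptionD}{Assumption D}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cov}{\operatorname{cov}}

\title{Almost Sure Instability of Conditioning Multivariate Gaussian Fields: Sobolev Kernels, Differentiable Paths, and Dimension at Least Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for Gaussian conditioning can be derived from a bounded operator that maps the observation to the conditional expectation. Whether this operator is bounded depends on the Banach space in which the field is placed. We show that, for large classes of multivariate fields, no space of continuous functions containing the paths makes it bounded uniformly over the observation sets. We consider centered Gaussian fields on a cube in $\R^d$ with continuous paths and strictly positive definite covariance. We assume that $d\ge4$, or that $d\ge2$ and the field has $C^1$ paths or a translation invariant Sobolev kernel. Given a countable dense set of sites, almost every realization then admits an ordering of the sites along which the posterior means are unbounded in $L^1$, although each fixed ordering gives almost sure uniform convergence. With high probability, some $n$ exact observations, selected depending on the realization, produce a posterior mean of norm at least $c\sqrt n$. For planar Sobolev kernels of order at most $3/2$ we obtain a slower rate. For Sobolev kernels we also find, for each separable space as above, a single convergent sequence of sites for which no bounded conditioning operator exists. These statements fail in dimension one.
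\end{abstract}

\section{Introduction}\label{sec:intro}

Predicting a Gaussian field from exact observations is the basic operation of kriging \cite{stein} and of Gaussian process emulation \cite{rw}. For finitely many observations the prediction is a kernel interpolant. For infinitely many it is a martingale limit, which converges almost surely in the Banach space that carries the field \cite{steinwart}.

Winkle, Steinwart, and Haasdonk \cite{wsh} quantified this approximation. They assume that a bounded operator $M$ satisfies $MY=\E(X|Y)$ and deduce
\[
\|\cov(X|Y)-\cov(X|Y_n)\|\le\|M\|^2\,\|\cov(Y)-\cov(Y_n)\|,
\]
which passes the rates of the $P$-greedy algorithm on to the posterior. Boundedness of such an operator also governs the continuity of the posterior in the data \cite{lagatta}. As pointed out in \cite{wsh}, the operator may be unbounded for one choice of Banach spaces and bounded for another. This leads to the question studied here. Can a given field be placed in one Banach space in which conditioning is bounded, wherever the field is observed?

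In the supremum norm this is a question about Lebesgue constants. These are bounded for quasi-uniform nodes in several settings \cite{hnw,evh}, and for all nodes in the case of the univariate exponential and Brownian bridge kernels \cite{szh}. For further bounds and for kernels with large constants see \cite{dms,lsz}. Large Lebesgue constants do not decide our question, however. They only produce some continuous function with large interpolants, and this function may be irrelevant under the prior. For integrated Brownian motion, for instance, they are unbounded, but conditioning is uniformly bounded in $C^1$.

What matters is therefore the behavior of the realizations. Vazquez and Bect \cite[Problem 2]{vb} asked for which functions kriging is consistent along all designs, after finding a gap in the claim of \cite{ys} that all continuous functions qualify. The convergence results that we know for realizations fix the design in advance \cite{vb,wtw,wsh2}. Those for functions outside the reproducing kernel Hilbert space (RKHS) in several variables restrict the mesh ratio \cite{nww,evh}.

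We show that such restrictions are unavoidable. Let $X$ be a continuous Gaussian field on a cube in $\R^d$ with strictly positive definite covariance. Assume that $d\ge4$, or that $d\ge2$ and $X$ has $C^1$ paths or a translation invariant Sobolev kernel. Then, almost surely and for all large $n$,
\begin{equation}\label{eq:main}
\sup_{|S|\le n}\big\|\E\big(X\,\big|\,X|_S\big)\big\|_{L^1}\ge c\,a_n .
\end{equation}
Here $a_n=\sqrt n$, except for planar Sobolev kernels of order at most $3/2$, where $a_n$ tends to infinity more slowly, see Theorem \ref{thm:main}. The prior in \eqref{eq:main} is correct and the data are exact and bounded. Only the choice of which values to report depends on the realization.

Since \eqref{eq:main} involves no norm on the data, it rules out all Banach spaces at once. It also implies that merely reordering a dense set of observations makes the posterior means diverge. This is reminiscent of the divergent rearrangements of orthogonal series found by Ulyanov and Olevskii \cite{olevskii}. Fields in dimensions two and three that belong to neither of the two classes, such as the Brownian sheet, are not covered.

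To obtain \eqref{eq:main} we observe $X$ at points where it coincides with a large multiple $\lambda f$ of an element of the RKHS. The posterior mean is then the interpolant of $\lambda f$. The main work is to show that this interpolant is large, even though the points lie close to the zero set of $f$. Our arguments build on three known devices: the Kac--Rice first moment bound \cite{aw}, Gaussian integration by parts as in \cite{cstein}, and the Fourier method for the smoothness of typical projections of a measure \cite{ps}.

Section \ref{sec:prelim} fixes the setting and collects facts on Gaussian measures. The main results are stated in Section \ref{sec:results} and illustrated in Section \ref{sec:examples}. All proofs are given in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for cardinality, Euclidean norm, and Lebesgue measure. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$. The following assumption is in force throughout.

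\begin{assumptionA}
The set $T\subset\R^d$ is a closed cube, and $X$ is a centered Gaussian random variable in $C(T)$ whose covariance function $k$ is strictly positive definite.
\end{assumptionA}

Let $H$ be the RKHS of $k$, which is the abstract Wiener space $W_X$ of \cite{wsh}. For a smooth function $\varphi$ with compact support in the interior of $T$ we call
\[
k\varphi:=\int_Tk(\cdot,t)\varphi(t)\dd t\in H
\]
a \emph{potential}. Since $\langle v,k\varphi\rangle_H=\int v\varphi$ for $v\in H$, the potentials are dense in $H$. A \emph{regular zero} of a function is a zero at which the gradient does not vanish.

\subsection{Conditioning Operators}

For a finite set $S\subset T$ with Gram matrix $K_S$ and for $y\in C(T)$ we define
\[
M_Sy:=\sum_{t\in S}\big(K_S^{-1}y|_S\big)_t\,k(\cdot,t).
\]
Then $M_SX=\E(X\,|\,X|_S)$, and $M_Sy$ depends continuously on the nodes as long as they stay distinct. On $H$ the map $M_S$ is the orthogonal projection onto the span of the $k(\cdot,t)$ with $t\in S$. For a closed set $S$ we use the same symbol for the projection of $H$ onto the closed span.

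We call a separable Banach space $E$ \emph{admissible} if it is continuously embedded in $C(T)$ and $X$ is a Gaussian random variable in $E$. In this case $H$ is continuously embedded in $E$. For closed $S$ let $E|_S$ be the space of restrictions with the quotient norm. Assumption M of \cite{wsh}, applied to $Y=X|_S$, asks for a bounded linear operator $M:E|_S\to E$ with $MY=\E(X|Y)$ almost surely. Multiplying this identity by an element of the Gaussian Hilbert space of $X$ and taking expectations gives
\begin{equation}\label{eq:MonH}
M(v|_S)=M_Sv,\qquad v\in H.
\end{equation}
The same holds if $M$ is only bounded as a map into $L^1(T)$.

\subsection{Sobolev Kernels}

As in \cite{evh}, we call $k$ a \emph{Sobolev kernel of order} $s>d/2$ if $k(t,t')=k_0(t-t')$ and the Fourier transform of $k_0$ satisfies
\[
c(1+|\xi|^2)^{-s}\le\widehat{k_0}(\xi)\le C(1+|\xi|^2)^{-s}.
\]
Then $H$ is the space $H^s(T)$ of restrictions of $H^s(\R^d)$, with equivalent norms \cite[Chapter 10]{wendland}. Moreover, all potentials are smooth, and $\int\varphi\,k\varphi>0$ for $\varphi\neq0$.

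\begin{assumptionD}
One of the following conditions holds:
\begin{enumerate}[label=\textup{(D\arabic*)}]
\item $d\ge4$.
\item $d\ge2$, and the paths of $X$ belong to $C^1(T)$.
\item $d\ge2$, and $k$ is a Sobolev kernel of order $s$.
\end{enumerate}
We set $a_n:=\sqrt n$, unless \textup{(D3)} holds with $s\le3/2$, which forces $d=2$. In that case we set $a_n:=\sqrt{n/\ln n}$ if $s=3/2$, and $a_n:=n^{s-1}$ if $s<3/2$.
\end{assumptionD}

\subsection{Gaussian Tools}

We use three standard facts, see \cite{bogachev,ledoux}. Let $N$ be a continuous seminorm on an admissible space.

First, with $\sigma_N:=\sup\{N(v):\|v\|_H\le1\}$, Gaussian concentration states that
\begin{equation}\label{eq:conc}
\E\exp\big(r(N(X)-\E N(X))\big)\le\exp(r^2\sigma_N^2/2),\qquad r\in\R.
\end{equation}

Second, let $\psi_1,\dots,\psi_m\in H$ satisfy $\|\sum_j\alpha_j\psi_j\|_H\le A|\alpha|$ for all $\alpha\in\R^m$. For independent standard normal $g_j$, the covariance of $\sum_jg_j\psi_j$ is then dominated by that of $AX$. Hence Jensen's inequality gives, for independent random signs $\sigma_j$,
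\begin{equation}\label{eq:comp}
\E N\Big(\sum_j\sigma_j\psi_j\Big)\le\sqrt{\pi/2}\;\E N\Big(\sum_jg_j\psi_j\Big)\le\sqrt{\pi/2}\;A\,\E N(X).
\end{equation}

Third, let $\xi$ be a finite linear combination of values of $X$ and $u:=\E(\xi X)$. If $W:C(T)\to\R$ is bounded and has a bounded continuous derivative, then
\begin{equation}\label{eq:ibp}
\E\big(\xi\,W(X)\big)=\E\,\partial_uW(X).
\end{equation}

\section{Main Results}\label{sec:results}

We begin with the size of the posterior mean under the least favorable selection of $n$ observations. To this end we write
\[
V_n(y):=\sup_{|S|\le n}\|M_Sy\|_{L^1(T)}.
\]
By continuity in the nodes, the supremum can be restricted to countably many sets. Thus $V_n(X)$ is measurable.

\begin{theorem}\label{thm:main}
Under Assumptions A and D there is a $c>0$ such that, for all sufficiently large $n$,
\[
\Prob\big(V_n(X)\le c\,a_n\big)\le\exp(-c\,a_n^2).
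\]
In particular, $\liminf_nV_n(X)/a_n\ge c$ almost surely.
\end{theorem}

For each fixed $S$ we have $\E\|M_SX\|_\infty\le\E\|X\|_\infty$, so the growth is entirely due to the selection. The next theorem shows that, for divergence, it suffices to choose the order of the observations.

\begin{theorem}\label{thm:order}
Let Assumptions A and D be satisfied and $D\subset T$ be countable and dense. For almost every realization $y$ of $X$ there is an enumeration $t_1,t_2,\dots$ of $D$ such that the sets $S_n:=\{t_1,\dots,t_n\}$ satisfy
\[
\limsup_{n\to\infty}\|M_{S_n}y\|_{L^1(B)}=\infty
\]
for every cube $B\subset T$. Moreover, the sequence $(M_{S_n}y(t))_n$ is unbounded for all $t$ in a dense $G_\delta$ subset of $T$.
\end{theorem}

Let us compare this with the literature. For every fixed enumeration, $M_{S_n}X\to X$ uniformly and almost surely \cite{steinwart,wsh}. Theorem \ref{thm:order} shows that the exceptional null sets of the different enumerations cover almost the whole probability space. The posterior variance tends to zero along every enumeration, so it gives no warning of the divergence.

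This also answers the problem of Vazquez and Bect as far as realizations are concerned. Theorem 1 of \cite{vb} states that almost every realization is predicted consistently along all designs. The martingale argument given there proves consistency for each fixed design and point. If the statement is read with one null set for all designs, it fails under Assumption D, and the class in question has probability zero.

We now turn to the choice of the Banach space. Applying Theorem \ref{thm:main} to a single path that lies in $E$ gives the following corollary.

\begin{corollary}\label{cor:space}
Under Assumptions A and D, every admissible space $E$ satisfies
\[
\liminf_{n\to\infty}\ \frac1{a_n}\sup_{|S|\le n}\|M_S\|_{E\to L^1(T)}>0 .
\]
\end{corollary}

For Sobolev kernels the failure is not only one of uniformity.

\begin{theorem}\label{thm:single}
Let Assumption A and \textup{(D3)} be satisfied. For every admissible space $E$ there is a set $S\subset T$, consisting of a convergent sequence and its limit, such that no bounded linear operator $M:E|_S\to L^1(T)$ satisfies $M(X|_S)=\E(X\,|\,X|_S)$ almost surely.
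\end{theorem}

Thus the spaces required by Assumption M of \cite{wsh} must be adapted to the observation set. The next theorem determines the exact order of the effect when observations are deleted from a fixed design.

\begin{theorem}\label{thm:sharp}
Let Assumption A and \textup{(D3)} be satisfied with $s>3/2$, and let $1\le p\le\infty$. Then, for all sufficiently large $n$,
\[
c\sqrt n\le\sup_{|D|\le n}\ \E\max_{S\subset D}\|M_SX\|_{L^p(T)}\le C\sqrt n .
\]
\end{theorem}

Finally, the construction has a deterministic consequence. The results of \cite{nww,evh} give convergence for targets of Sobolev order $\beta<s$ if the mesh ratio is bounded. Without a condition on the nodes, not even an arbitrarily small loss of Sobolev smoothness is possible.

\begin{corollary}\label{cor:escape}
Let Assumption A and \textup{(D3)} be satisfied with $s\ge3/2$. Let $d/2<\beta<s$, and let $D\subset T$ be countable and dense. Then the conclusions of Theorem \ref{thm:order} hold for all $y$ in a residual subset of $H^\beta(T)$.
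\end{corollary}

\section{Examples}\label{sec:examples}

We first list some fields to which the results apply.

\begin{example}
A Mat\'ern kernel of smoothness $\nu>0$ is a Sobolev kernel of order $\nu+d/2$. Hence all Mat\'ern fields with $d\ge2$ are covered. For the kernel $e^{-|t-t'|}$ we get $a_n=\sqrt{n/\ln n}$ in the plane and $a_n=\sqrt n$ for $d\ge3$. The Gaussian and inverse multiquadric kernels satisfy \textup{(D2)} for $d\ge2$. The Brownian sheet on $[1,2]^d$ satisfies \textup{(D1)} for $d\ge4$.
\end{example}

The condition $d\ge2$ cannot be dropped. For the kernel $e^{-|t-t'|}$ on an interval we have $\|M_Sy\|_\infty\le\|y\|_\infty$ for all finite $S$, see \cite{szh}. In the next example the supremum norm fails, but another norm succeeds.

\begin{example}
Let $T:=[1/2,1]$ and $X(t):=\int_0^tB(r)\dd r$, where $B$ is a Brownian motion. For $S=[1/2,3/4]$ we have
\[
\E\big(X(1)\,\big|\,X|_S\big)=X(3/4)+X'(3/4)/4 ,
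\]
which is not continuous in the supremum norm of the data.

Now take $E:=C^1(T)$ and $S=\{t_1<\dots<t_n\}$, and put $t_0:=0$. Then $M_Sy$ is the restriction of the interpolating cubic spline $u$ with $u(0)=u'(0)=0$ that is affine beyond $t_n$. Let $\Delta_i$ be the difference quotient of $u$ on $[t_{i-1},t_i]$ and $m_i:=u'(t_i)$. The spline equations \cite{deboor} read
\[
\alpha_im_{i-1}+2m_i+(1-\alpha_i)m_{i+1}=3\alpha_i\Delta_i+3(1-\alpha_i)\Delta_{i+1},\qquad1\le i<n,
\]
with $\alpha_i\in(0,1)$, together with $m_0=0$ and $m_{n-1}+2m_n=3\Delta_n$. Diagonal dominance gives $\max|m_i|\le3\max|\Delta_i|\le C\|y\|_{C^1}$. The Hermite form of $u$ then yields $\|M_Sy\|_{C^1}\le C\|y\|_{C^1}$, with $C$ independent of $S$.

For closed $S$ we exhaust a dense subset by finite sets and obtain $\|M_Sv\|_E\le C\|v|_S\|_{E|_S}$ for $v\in H$. Since $H$ is dense in $E$, Lemma 3.4 of \cite{wsh} shows that Assumption M holds for every closed $S$, with a uniform bound.
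\end{example}

\section{Proofs}\label{sec:proofs}

All lower bounds start from the following observation.

\begin{lemma}\label{lem:coincide}
Let $f=k\varphi$ be a potential and $\lambda>0$. Let $S$ be finite and $y\in C(T)$, or let $S$ be closed and $y\in H$. If $y=\lambda f$ on $S$, then
\[
\|\varphi\|_\infty\,\|M_Sy\|_{L^1(\operatorname{supp}\varphi)}\ge\int_T\varphi\,M_Sy=\lambda\|M_Sf\|_H^2 .
\]
\end{lemma}

\begin{proof}
We have $M_Sy=\lambda M_Sf$ and $\int\varphi\,M_Sf=\langle M_Sf,f\rangle_H=\|M_Sf\|_H^2$.
\end{proof}

We first treat differentiable fields. The proof bounds the volume of those configurations on which the interpolant of $f$ is small.

\begin{lemma}\label{lem:C1}
Under Assumption A and \textup{(D2)} we have $\E V_n(X)\ge c\sqrt n$ for all large $n$.
\end{lemma}

\begin{proof}
Since $X$ is Gaussian in $C^1(T)$, there is an $L>0$ such that $\|\nabla v\|_\infty\le L\|v\|_H$ for $v\in H$. In particular, $t\mapsto k(\cdot,t)\in H$ is $L$-Lipschitz.

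Take a small ball in $T$ with center $x_0$ on which $k(\cdot,x_0)>0$, and another point $x_1$ of this ball. By strict positive definiteness, $k(\cdot,x_1)/k(\cdot,x_0)$ is not constant on the ball. Hence a linear combination of these two functions has a regular zero. We rescale it, relabel the coordinates, and approximate it in $H$ by a potential. This gives a potential $f=k\varphi$ and a box $R'\times[a,b]\subset T$ on which
\[
1\le\partial_df\le2,\qquad f(\cdot,a)\le-c_1,\qquad f(\cdot,b)\ge c_1
\]
for some $c_1\in(0,1]$. As $d\ge2$, we can fix distinct points $x_1',\dots,x_n'\in R'$. For $\bt\in(a,b)^n$ we set $S(\bt):=\{(x_l',t_l):l\le n\}$. With $\eta:=\min\{1/(4L),1/20\}$ we define the open set
\[
A:=\{\bt:\|M_{S(\bt)}f\|_H<\eta\}.
\]
Our first goal is to show
\begin{equation}\label{eq:volume}
\int_A(\det K_{S(\bt)})^{-1/2}\dd\bt\le2^n\,\big|\{z\in\R^n:|z|<\eta\}\big|\le\big(2\eta\sqrt{2\pi e/n}\big)^n .
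\end{equation}
The second inequality is the usual bound for the volume of a ball. For the first, let $S_{l-1}$ consist of the first $l-1$ points and put
\[
r_l(t):=(f-M_{S_{l-1}}f)(x_l',t),\qquad P_l(t):=\|(I-M_{S_{l-1}})k(\cdot,(x_l',t))\|_H,\qquad z_l:=r_l/P_l .
\]
The function $P_l$ is positive and $L$-Lipschitz. Gram--Schmidt orthogonalization gives
\[
\det K_{S(\bt)}=\prod_{l\le n}P_l(t_l)^2,\qquad\|M_{S_l}f\|_H^2=\sum_{j\le l}z_j(t_j)^2 .
\]
Fix $t_1,\dots,t_{l-1}$ with $\|M_{S_{l-1}}f\|_H<\eta$. Then $r_l'\ge1-L\eta\ge3/4$. Almost everywhere on $\{|z_l|<\eta\}$ we therefore have
\[
z_l'=\frac{r_l'-z_lP_l'}{P_l}\ge\frac1{2P_l}.
\]
Thus the Lipschitz function $z_l$ crosses the levels in $(-\eta,\eta)$ only upwards, and so takes each of them at most once. Consequently, every measurable $\psi\ge0$ that vanishes outside $(-\eta,\eta)$ satisfies
\[
\int_a^b\psi(z_l(t))\,\frac{\mathrm dt}{P_l(t)}\le2\int_\R\psi(z)\dd z .
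\]
Applying this for $l=n,n-1,\dots,1$ proves \eqref{eq:volume}.

Now let $\lambda:=\sqrt n$ and $\phi:=\lambda f-X$. Let $\Omega_n$ be the event that $\|X\|_\infty$ and $\|\nabla X\|_\infty$ are both at most $c_1\lambda/2$. Then $\Prob(\Omega_n)\to1$. On $\Omega_n$ we have $\lambda/2\le\partial_d\phi\le3\lambda$ in the box, and each $\phi(x_l',\cdot)$ has exactly one zero $t_l^*\in(a,b)$. If $\bt^*\in A$, then for all small $\kappa>0$ the set
\[
\{\bt\in A:|\phi(x_l',t_l)|\le\kappa\text{ for all }l\}
\]
has measure at least $(2\kappa/(3\lambda))^n$. On the other hand, bounding the Gaussian density of $X|_{S(\bt)}$ by its maximum shows that the expected measure of this set is at most $(2\kappa)^n\int_A\det(2\pi K_{S(\bt)})^{-1/2}\dd\bt$. Fatou's lemma and \eqref{eq:volume} yield
\[
\Prob\big(\Omega_n\cap\{\bt^*\in A\}\big)\le(6\sqrt e\,\eta)^n\le2^{-n}.
\]
On $\Omega_n\cap\{\bt^*\notin A\}$, Lemma \ref{lem:coincide} gives $V_n(X)\ge\eta^2\sqrt n/\|\varphi\|_\infty$.
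\end{proof}

For general fields we have no derivatives. We replace them by averages over hyperplanes, in coordinates supplied by the kernel itself.

\begin{lemma}\label{lem:coord}
Let Assumption A and \textup{(D1)} be satisfied. Then there are potentials $f_0,\dots,f_4$ and a closed cube $T'\subset T$ such that $f_0>0$ on $T'$ and the image of $T'$ under $\Phi:=(f_1/f_0,\dots,f_4/f_0)$ contains $Q:=[0,1]^4$.
\end{lemma}

\begin{proof}
Choose a potential $f_0$ that is positive on a cube $T'$. The functions $f/f_0$, with $f$ a potential, separate the points of $T'$. Indeed, the potentials are dense in $H$, and $k(\cdot,t)$ and $k(\cdot,t')$ are not proportional for $t\ne t'$. By compactness, finitely many of these functions form a map $\Phi_N:T'\to\R^N$ under which opposite faces have disjoint images.

The compact set $Y:=\Phi_N(T')$ has topological dimension at least $d$. Otherwise it would have arbitrarily fine finite closed covers in which at most $d$ sets overlap. Their preimages would contradict Lebesgue's covering theorem \cite{hw}.

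Suppose that all projections of $Y$ onto four coordinates are nowhere dense. By Baire's theorem, there is then a translate of $Y$ in which every point has at most three rational coordinates. The set of such points has dimension at most three \cite[Chapter III]{hw}, which is a contradiction. So one of the projections contains a cube. Replacing each $f_i$ by a linear combination of $f_i$ and $f_0$ turns this cube into $Q$.
\end{proof}

\begin{lemma}\label{lem:plancherel}
Let $b:Q\to\R$ be measurable, $G$ be a bounded measurable map from $Q$ into a separable Hilbert space, and $\varrho\in C_c^\infty(\R)$. If $(\theta_0,\theta')$ is a standard normal vector in $\R\times\R^4$, then
\[
\E\Big\|\int_Q\varrho\big(\theta_0+\theta'\cdot q-b(q)\big)G(q)\dd q\Big\|^2\le C\|G\|_\infty^2\int_\R|\hat\varrho(r)|^2\min\{1,r^{-4}\}\dd r
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Put $J_r(\xi):=\int_Qe^{i\xi\cdot q}e^{-irb(q)}G(q)\dd q$. We bound the density of $\theta_0$ by one and apply Plancherel's theorem in $\theta_0$. This bounds the left-hand side by $C\int|\hat\varrho(r)|^2\,\E\|J_r(r\theta')\|^2\dd r$. Clearly $\|J_r\|\le\|G\|_\infty$. Plancherel's theorem in $\R^4$ also gives
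\[
\E\|J_r(r\theta')\|^2\le r^{-4}\int_{\R^4}\|J_r(\xi)\|^2\dd\xi\le Cr^{-4}\|G\|_\infty^2 .\qedhere
\]
\end{proof}

It is essential that this bound does not depend on $b$, which will be a realization of the field.

\begin{lemma}\label{lem:general}
Under Assumption A and \textup{(D1)} we have $\E V_n(X)\ge c\sqrt n$ for all large $n$.
\end{lemma}

\begin{proof}
We may assume that $n\ge2$ and $w:=\E V_n(X)<\infty$. Take $f_i=k\varphi_i$ and $\Phi$ from Lemma \ref{lem:coord}. As $\Phi$ is continuous on a compact metric space, there is a Borel map $\varsigma:Q\to T'$ with $\Phi(\varsigma(q))=q$, see \cite[Theorem 6.9.7]{bogachev2}. For $v\in C(T)$ and $q\in Q$ we write
\[
\tilde v(q):=\frac{v(\varsigma(q))}{f_0(\varsigma(q))},\qquad G(q):=\frac{k(\cdot,\varsigma(q))}{f_0(\varsigma(q))}\in H .
\]
Then $G$ is bounded, and $\tilde v(q)=\langle v,G(q)\rangle_H$ for $v\in H$.

Let $\theta=(\theta_0,\theta')$ be standard normal in $\R^5$ and independent of $X$. We set
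\[
h:=\sum_{i=0}^4\theta_if_i,\qquad\lambda:=\sqrt n,\qquad\phi(q):=\tilde h(q)-\frac{\tilde X(q)}\lambda=\theta_0+\theta'\cdot q-\frac{\tilde X(q)}\lambda .
\]
Fix a smooth probability density $\rho$ supported in $[-1,1]$. For $0<\kappa\le1$ put $\rho_\kappa:=\kappa^{-1}\rho(\cdot/\kappa)$ and
\[
\ell:=\int_Q\rho_\kappa(\phi(q))\dd q,\qquad\tau:=-\int_Q\rho_\kappa'(\phi(q))G(q)\dd q\in H .
\]
As a function of $X$, the number $\ell$ has the derivative $\partial_v\ell=\lambda^{-1}\langle\tau,v\rangle_H$ in the direction $v\in H$. Below, $c$ and $C$ do not depend on $\kappa$, and $o(1)$ refers to $\kappa\to0$ with $n$ fixed.

\emph{Step 1: estimates for $\ell$ and $\tau$.} We apply Lemma \ref{lem:plancherel} conditionally on $X$. Since $|\hat\rho_\kappa|\le1$ and $\int(1+r^2)\min\{1,r^{-4}\}\dd r<\infty$, we obtain
\begin{equation}\label{eq:moments}
\E\ell^2+\E\|\tau\|_H^2\le C .
\end{equation}
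Writing $\tilde h=\phi+\tilde X/\lambda$ and $\varrho_\kappa(x):=-x\rho_\kappa'(x)-\rho_\kappa(x)$, we find
\[
\langle\tau,h\rangle_H-\ell=\int_Q\varrho_\kappa(\phi)\dd q-\frac1\lambda\int_Q\rho_\kappa'(\phi)\tilde X\dd q .
\]
The functions $\hat\varrho_\kappa=\hat\varrho_1(\kappa\,\cdot)$ are uniformly bounded. They tend to zero pointwise, because $\int\varrho_1=0$. Lemma \ref{lem:plancherel} and dominated convergence therefore give
\begin{equation}\label{eq:slope}
\E\big|\langle\tau,h\rangle_H-\ell\big|\le C/\lambda+o(1).
\end{equation}
Each $\phi(q)$ is a centered Gaussian variable with variance in $[1,C]$, so that $\E\ell\ge c$. By \eqref{eq:moments} and the Paley--Zygmund inequality, there are $\ell_0,c_0>0$, independent of $n$ and $\kappa$, such that $\Prob(\ell\ge2\ell_0)\ge c_0$. We fix a smooth function $\chi:\R\to[0,1]$ that vanishes below $\ell_0$ and equals one above $2\ell_0$.

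\emph{Step 2: integration by parts.} For $\bq\in Q^n$ with distinct entries let $S:=\{\varsigma(q_1),\dots,\varsigma(q_n)\}$ and
\[
u_\bq:=M_Sh,\qquad\xi_\bq:=(h|_S)^{\top}K_S^{-1}X|_S,\qquad W_\bq:=\chi(\ell)\,\ell^{-n}\prod_{l=1}^n\rho_\kappa(\phi(q_l)).
\]
We have $\int W_\bq\dd\bq=\chi(\ell)$ and $\|u_\bq\|_H\le\|h\|_H\le C|\theta|$. Moreover,
\begin{equation}\label{eq:xi}
|\xi_\bq|=\Big|\int_TM_SX\,\sum_i\theta_i\varphi_i\Big|\le C|\theta|\,V_n(X).
\end{equation}
Let $\bar u:=\ell^{-n}\int u_\bq\prod_l\rho_\kappa(\phi(q_l))\dd\bq$ if $\ell>0$, and $\bar u:=0$ otherwise.

For fixed $\theta$ and $\bq$ we have $\E(\xi_\bq X)=u_\bq$, and $W_\bq$ is a bounded function of $X$ with bounded continuous derivative. We apply \eqref{eq:ibp} and integrate over $\bq$ and $\theta$. Differentiating the factor $\chi(\ell)\ell^{-n}$ contributes
\[
\frac1\lambda\Big(\chi'(\ell)-n\frac{\chi(\ell)}\ell\Big)\langle\tau,\bar u\rangle_H .
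\]
Differentiating $\rho_\kappa(\phi(q_l))$ gives $-\lambda^{-1}\rho_\kappa'(\phi(q_l))\,\tilde u_\bq(q_l)$. Since $u_\bq$ interpolates $h$, we have $\tilde u_\bq(q_l)=\tilde h(q_l)$. Hence each of these $n$ factors contributes $\lambda^{-1}\chi(\ell)\ell^{-1}\langle\tau,h\rangle_H$. With $n=\lambda^2$ we arrive at
\begin{equation}\label{eq:identity}
\E\int W_\bq\,\xi_\bq\dd\bq=\frac1\lambda\,\E\big[\chi'(\ell)\langle\tau,\bar u\rangle_H\big]+\lambda\,\E\Big[\frac{\chi(\ell)}\ell\langle\tau,h-\bar u\rangle_H\Big].
\end{equation}

\emph{Step 3: the size of $\bar u$.} We claim that
\begin{equation}\label{eq:ubar}
\limsup_{\kappa\to0}\E\big[\chi(\ell)\|\bar u\|_H^2\big]\le Cw/\lambda .
\end{equation}
By Jensen's inequality it suffices to bound $\E\int W_\bq\|u_\bq\|_H^2\dd\bq$. Let $\delta>0$, and suppose first that the entries of $\bq$ have mutual distances at least $\delta$. Since $\Phi$ is uniformly continuous, the points of $S$ are then uniformly separated. By compactness, $\|K_S^{-1}\|\le C_{n,\delta}$. If $W_\bq\neq0$, we also have $|h-X/\lambda|\le C\kappa$ on $S$. Thus
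\[
\|u_\bq\|_H^2=\frac{\xi_\bq}\lambda+(h|_S)^{\top}K_S^{-1}(h-X/\lambda)|_S\le\frac{C|\theta|V_n(X)}\lambda+C_{n,\delta}\,\kappa|\theta| .
\]
These $\bq$ therefore contribute at most $Cw/\lambda+o(1)$.

For the remaining $\bq$ we use $\|u_\bq\|_H\le C|\theta|$ and integrate out $n-2$ variables. Their contribution is at most
\[
Cn^2\iint_{|q-q'|<\delta}\E\big[|\theta|^2\rho_\kappa(\phi(q))\rho_\kappa(\phi(q'))\big]\dd q\dd q'\le Cn^2\iint_{|q-q'|<\delta}\frac{\mathrm dq\dd q'}{|q-q'|}.
\]
For the last inequality we condition on $X$ and dominate $|\theta|^2$ times the density of $\theta$ by a multiple of the $\mathcal N(0,2I)$ density. Under this law the covariance matrix of $(\tilde h(q),\tilde h(q'))$ has determinant at least $|q-q'|^2$. Letting first $\kappa\to0$ and then $\delta\to0$ proves \eqref{eq:ubar}.

\emph{Step 4: conclusion.} By \eqref{eq:xi}, the left-hand side of \eqref{eq:identity} is at most $Cw$. By \eqref{eq:moments}, the first term on the right is at least $-C/\lambda$. For the second term we use $\chi(\ell)/\ell\le\sqrt{\chi(\ell)}/\ell_0$, the bounds \eqref{eq:moments}, \eqref{eq:slope}, and \eqref{eq:ubar}, and the Cauchy--Schwarz inequality. As $\kappa\to0$ we obtain
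\[
Cw\ge-\frac C\lambda+\lambda\Big(c_0-\frac C\lambda-C\sqrt{w/\lambda}\Big).
\]
For large $n$ this forces $w\ge c\lambda$.
\end{proof}

For Sobolev kernels we construct the data explicitly. The first lemma provides the potential.

\begin{lemma}\label{lem:zero}
Let $k$ be a Sobolev kernel and $B\subset T$ be an open ball. Given finitely many linear functionals on $C_c^\infty(B)$, there is a $\varphi$ in their common kernel such that $k\varphi$ has a regular zero in $B$.
\end{lemma}

\begin{proof}
Choose $\varphi_1\ne0$ in the common kernel and set $f_1:=k\varphi_1$. Since $\int f_1\varphi_1>0$, there is a ball $B'\subset B$ on which $f_1$ has no zero. Choose $\varphi_2\in C_c^\infty(B')\setminus\{0\}$ in the common kernel with $\int f_1\varphi_2=0$, and set $f_2:=k\varphi_2$. Since $\int f_2\varphi_2>0$, the quotient $f_2/f_1$ is not constant on $B'$. Its gradient is therefore nonzero at some $z\in B'$. Then $z$ is a regular zero of $f_1(z)f_2-f_2(z)f_1$.
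\end{proof}

\begin{lemma}\label{lem:bumps}
Let Assumption A and \textup{(D3)} be satisfied, and let the potential $f$ have a regular zero in an open ball $B\subset T$. For all large $n$ there are $m\le n$, functions $\psi_1,\dots,\psi_m\in C_c^\infty(B)$, a set $D_n\subset B$ with $|D_n|\le n$, and a $\lambda>0$ with the following properties:
\begin{enumerate}[label=\roman*)]
\item For $0\le\beta\le s$ and $\alpha\in\R^m$ we have $\|\sum_j\alpha_j\psi_j\|_{H^\beta(T)}\le Cn^{-(s-\beta)/(d-1)}|\alpha|$.
\item For each $\sigma\in\{\pm1\}^m$ there is a set $S_\sigma\subset D_n$ such that $y_\sigma:=\sum_j\sigma_j\psi_j$ equals $\lambda f$ on $S_\sigma$ and $\lambda\|M_{S_\sigma}f\|_H^2\ge c\,a_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near the regular zero we choose smooth coordinates $x\in(-2r,2r)^d$, covering a subset of $B$, in which $f(x)=x_d$. Smooth changes of variables and smooth cut-offs are bounded on Sobolev spaces. Hence we may work in these coordinates on $[-r,r]^d$.

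Fix an integer $N>s$ and put $\nu:=s-d/2$. For small $\varepsilon>0$ let $\varepsilon_1:=(N+1)\varepsilon$ and
\[
\Gamma:=(\varepsilon_1\mathbb Z^{d-1}\times\{0\})\cap[-r/2,r/2]^d,\qquad m:=|\Gamma| .
\]
We choose $\varepsilon\asymp n^{-1/(d-1)}$ such that $cn\le m\le n/(N+2)$. Let $\psi$ be smooth, equal to one for $|x|\le1/4$, and zero for $|x|\ge1/2$. We define
\[
\psi_z:=\varepsilon^\nu\psi((\cdot-z)/\varepsilon),\qquad z\in\Gamma .
\]
The supports are disjoint, so $\|\sum\alpha_z\psi_z\|_{H^\beta}\le C\varepsilon^{s-\beta}|\alpha|$ for integers $\beta\in[0,N]$. By interpolation this holds for all real $\beta\in[0,N]$, which proves \emph{i)}.

Next we set
\[
b:=\frac14\begin{cases}\varepsilon^{s-1/2},&s>3/2,\\ \varepsilon/\sqrt{\ln(1/\varepsilon)},&s=3/2,\\ \varepsilon,&s<3/2.\end{cases}
\]
In all three cases $b\le\varepsilon/4$ and
\begin{equation}\label{eq:normal}
\int_\R\min\{1,b^2\zeta^2\}(1+\zeta^2)^{-s}\dd\zeta\le C\varepsilon^{2s-1}.
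\end{equation}
Let $\lambda:=\varepsilon^\nu/b$ and
\[
S_\sigma:=\{z+\sigma_zbe_d:z\in\Gamma\}\cup\{z+j\varepsilon e_1:z\in\Gamma,\ 1\le j\le N\},
\]
and let $D_n$ be the union of these sets. Then $|D_n|\le(N+2)m\le n$. At a point of the first kind, $y_\sigma$ and $\lambda x_d$ both equal $\sigma_z\varepsilon^\nu$. At a point of the second kind both vanish, where we use $d\ge2$.

We now show that every $u\in H^s(\R^d)$ with $u=y_\sigma$ on $S_\sigma$ satisfies $\|u\|_{H^s}^2\ge cm$. To this end, consider
\[
A_\pm u(z):=u(z\pm be_d)+\sum_{j=1}^N(-1)^j\binom Nju(z+j\varepsilon e_1).
\]
We have $|A_{\sigma_z}u(z)|=\varepsilon^\nu$ for $z\in\Gamma$. The operator $A_\pm$ is the Fourier multiplier with the bounded symbol
\[
p_\pm(\xi)=(e^{\pm ib\xi_d}-1)+(1-e^{i\varepsilon\xi_1})^N .
\]
Parseval's identity on the lattice and the Cauchy--Schwarz inequality give
\[
\sum_{z\in\Gamma}|A_\pm u(z)|^2\le C\varepsilon^{1-d}\|u\|_{H^s}^2\ \sup_{\xi'}\sum_{j\in\mathbb Z^{d-1}}\int_\R\frac{|p_\pm(\xi'+2\pi j/\varepsilon_1,\zeta)|^2}{(1+|\xi'+2\pi j/\varepsilon_1|^2+\zeta^2)^s}\dd\zeta,
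\]
where $\xi'$ ranges over $[-\pi/\varepsilon_1,\pi/\varepsilon_1]^{d-1}$.

A term with $j\ne0$ is at most $C(|j|/\varepsilon)^{1-2s}$. Since $2s-1>d-1$, these terms sum to at most $C\varepsilon^{2s-1}$. For $j=0$, the first summand of $p_\pm$ is controlled by \eqref{eq:normal}. The second contributes at most $C(\varepsilon|\xi'|)^{2N}|\xi'|^{1-2s}\le C\varepsilon^{2s-1}$. Summing over both signs, we conclude that
\[
m\varepsilon^{2\nu}\le C\varepsilon^{1-d}\varepsilon^{2s-1}\|u\|_{H^s}^2=C\varepsilon^{2\nu}\|u\|_{H^s}^2 .
\]

We apply this to a cut-off of $\lambda M_{S_\sigma}f$ and obtain
\[
\lambda\|M_{S_\sigma}f\|_H^2\ge cm/\lambda=c\,m\,b\,\varepsilon^{-\nu}.
\]
For $s>3/2$ the right-hand side is of order $m\varepsilon^{(d-1)/2}\asymp\sqrt n$. For $s\le3/2$ we have $d=2$ and $\nu=s-1$, and it is again of order $a_n$.
\end{proof}

\begin{lemma}\label{lem:sobolev}
Let Assumption A and \textup{(D3)} be satisfied. Let $S_0\subset T$ be finite and $B\subset T\setminus S_0$ be an open ball. For all large $n$, the objects of Lemma \ref{lem:bumps} can be chosen such that
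\begin{equation}\label{eq:det}
\|M_{S_0\cup S_\sigma}y_\sigma\|_{L^1(B)}\ge c\,a_n\quad\text{for all }\sigma,
\end{equation}
and
\begin{equation}\label{eq:rand}
\E\max_\sigma\|M_{S_0\cup S_\sigma}X\|_{L^1(B)}\ge c\,a_n .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:zero} there is a $\varphi\in C_c^\infty(B)$ such that $f=k\varphi$ vanishes on $S_0$ and has a regular zero in $B$. Then $y_\sigma=\lambda f$ on $S_0\cup S_\sigma$. Since $\|M_Sf\|_H$ increases with $S$, Lemma \ref{lem:coincide} gives \eqref{eq:det}. The seminorm $y\mapsto\max_\sigma\|M_{S_0\cup S_\sigma}y\|_{L^1(B)}$ is thus at least $ca_n$ at every $y_\sigma$. Now \eqref{eq:rand} follows from \eqref{eq:comp} and part \emph{i)} of Lemma \ref{lem:bumps} with $\beta=s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:C1}, \ref{lem:general}, and \ref{lem:sobolev}, the last with $S_0=\emptyset$, we have $\E V_n(X)\ge ca_n$ for large $n$. By monotone convergence, there is a finite family of sets with at most $n$ points such that the seminorm $N(y):=\max_S\|M_Sy\|_{L^1(T)}$ over this family satisfies $\E N(X)\ge ca_n/2$. Each $M_S$ is a contraction on $H$, so $\sigma_N\le|T|\,\|k\|_\infty^{1/2}$. Hence \eqref{eq:conc} gives
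\[
\Prob\big(N(X)\le ca_n/4\big)\le\exp(-c'a_n^2).
\]
Since $V_n\ge N$, the first assertion follows. The second follows from the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Let $\mathcal B$ be a countable family of closed cubes in $T$ such that every nonempty open subset of $T$ contains one of them. We first show that almost every realization $y$ satisfies
\begin{equation}\label{eq:extend}
\sup_{S\supset S_0,\ |S|<\infty}\|M_Sy\|_{L^1(B)}=\infty\qquad\text{for all finite }S_0\subset D\text{ and all }B\in\mathcal B .
\end{equation}
There are only countably many pairs $(S_0,B)$, so we can fix one. After shrinking $B$ we may assume that it does not meet $S_0$.

Under (D3), the claim follows from \eqref{eq:rand} and \eqref{eq:conc} as in the previous proof. Under (D1) or (D2), consider the field $X^0:=(X-M_{S_0}X)|_B$. Its covariance is strictly positive definite, since its Gram matrices are Schur complements of Gram matrices of $k$. It also inherits (D1) or (D2). If $M^0_S$ denotes its conditioning operator, then
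\[
M_{S_0\cup S}X=M_{S_0}X+M_S^0X^0\quad\text{on }B
\]
for finite $S\subset B$. Theorem \ref{thm:main} for $X^0$ gives the claim.

Now let $y$ satisfy \eqref{eq:extend}. Fix an auxiliary enumeration of $D$ and a sequence $(B_j)$ that runs through each member of $\mathcal B$ infinitely often. In step $j$ we append the first unused point of $D$ to the list constructed so far, and call the resulting set $S_0$. By \eqref{eq:extend} there is a finite $S\supset S_0$ with $\|M_Sy\|_{L^1(B_j)}>j$. By continuity in the nodes we may take $S\subset D$, and we append the points of $S\setminus S_0$. This produces an enumeration of $D$ with the first asserted property.

Consequently, for every $R>0$ the open set $\{t:\sup_n|M_{S_n}y(t)|>R\}$ is dense. Baire's theorem gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Fix an interior point $t_*$ of $T$ and an integer $N>s$, and let $U(\delta)$ be the open ball of radius $\delta$ around $t_*$. We start with $\delta_0>0$ such that $U(2\delta_0)\subset T$ and proceed inductively. Suppose that $S_1,\dots,S_{j-1}$ and $\delta_{j-1}$ have been chosen. Take an open ball $B_j\subset U(\delta_{j-1})$ whose closure does not contain $t_*$.

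By Lemma \ref{lem:zero} there is a $\varphi_j\in C_c^\infty(B_j)$ such that $f_j:=k\varphi_j$ has a regular zero in $B_j$, vanishes on $S_1\cup\dots\cup S_{j-1}$, and vanishes at $t_*$ together with all derivatives up to order $N$. We apply Lemma \ref{lem:bumps} to $f_j$. By \eqref{eq:comp}, some sign vector satisfies $\|y_\sigma\|_E\le C$, where $C$ is independent of $n$. Taking $n$ large and normalizing, we obtain $y_j\in C_c^\infty(B_j)$, a finite set $S_j\subset B_j$, and $\lambda_j>0$ such that
\[
\|y_j\|_E\le1,\qquad y_j=\lambda_jf_j\text{ on }S_j,\qquad\lambda_j\|M_{S_j}f_j\|_H^2\ge j\|\varphi_j\|_\infty .
\]

Let $\eta_\delta$ be a rescaled smooth cut-off that equals one on $U(\delta)$ and is supported in $U(2\delta)$. Then $\|\eta_\delta f_j\|_{C^N}=O(\delta)$, and $C^N(T)\subset H\subset E$ with continuous embeddings. We can thus choose $\delta_j\le\delta_{j-1}/2$ such that $U(2\delta_j)\cap B_j=\emptyset$ and $\lambda_j\|\eta_{\delta_j}f_j\|_E\le1$. This completes the induction.

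Put $S:=\{t_*\}\cup\bigcup_jS_j$ and $v_j:=y_j+\lambda_j\eta_{\delta_j}f_j\in H$. Then $\|v_j\|_E\le2$, and $v_j=\lambda_jf_j$ on all of $S$. Indeed, both sides vanish on $S_i$ for $i<j$. On $S_j$ we have $\eta_{\delta_j}=0$. On the rest of $S$ we have $y_j=0$ and $\eta_{\delta_j}=1$. Lemma \ref{lem:coincide} therefore gives
\[
\|M_Sv_j\|_{L^1(T)}\ge\frac{\lambda_j\|M_Sf_j\|_H^2}{\|\varphi_j\|_\infty}\ge j .
\]
In view of \eqref{eq:MonH}, no bounded operator $M$ exists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The lower bound is \eqref{eq:rand} with $S_0=\emptyset$. For the upper bound it suffices to consider $p=\infty$. Each of the at most $2^n$ seminorms $N(y)=\|M_Sy\|_\infty$ satisfies $\E N(X)\le\E\|X\|_\infty$ and $\sigma_N^2\le\|k\|_\infty$. The usual maximal inequality derived from \eqref{eq:conc} yields
\[
\E\max_{S\subset D}\|M_SX\|_\infty\le\E\|X\|_\infty+\sqrt{2\|k\|_\infty\,n\ln2}.\qedhere
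\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:escape}]
Fix a finite $S_0\subset D$ and $B\in\mathcal B$, and apply Lemma \ref{lem:sobolev} to a ball in $B\setminus S_0$. By part \emph{i)} of Lemma \ref{lem:bumps} and $s\ge3/2$ we have
\[
\|y_\sigma\|_{H^\beta(T)}\le Cn^{1/2-(s-\beta)/(d-1)}=o(a_n).
\]
By \eqref{eq:det}, the operators $M_S:H^\beta(T)\to L^1(B)$ with finite $S\supset S_0$ are thus not uniformly bounded. We apply the Banach--Steinhaus theorem to each of the countably many pairs $(S_0,B)$. It follows that \eqref{eq:extend} holds for all $y$ in a residual subset of $H^\beta(T)$. The construction in the proof of Theorem \ref{thm:order} applies to every such $y$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{aw} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{bogachev} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
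\bibitem{bogachev2} V. I. Bogachev. \emph{Measure Theory}, Volume II. Springer, 2007.
\bibitem{deboor} C. de Boor. \emph{A Practical Guide to Splines}. Revised edition, Springer, 2001.
\bibitem{dms} S. De Marchi and R. Schaback. Stability of kernel-based interpolation. \emph{Adv. Comput. Math.}, 32:155--161, 2010.
\bibitem{evh} T. Ehring, M.-P. Vogel, and B. Haasdonk. Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262, 2025.
\bibitem{hnw} T. Hangelbroek, F. J. Narcowich, and J. D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. \emph{SIAM J. Math. Anal.}, 42:1732--1760, 2010.
\bibitem{hw} W. Hurewicz and H. Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.
\bibitem{lagatta} T. LaGatta. Continuous disintegrations of Gaussian processes. \emph{Theory Probab. Appl.}, 57:151--162, 2013.
\bibitem{ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
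\bibitem{lsz} R. Lin, G. Song, and H. Zhang. Multi-task learning in vector-valued reproducing kernel Banach spaces with the $\ell^1$ norm. arXiv:1901.01036, 2019.
\bibitem{nww} F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. \emph{Constr. Approx.}, 24:175--186, 2006.
\bibitem{olevskii} A. M. Olevskii. \emph{Fourier Series with Respect to General Orthogonal Systems}. Springer, 1975.
\bibitem{ps} Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. \emph{Duke Math. J.}, 102:193--251, 2000.
\bibitem{rw} C. E. Rasmussen and C. K. I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem{szh} G. Song, H. Zhang, and F. J. Hickernell. Reproducing kernel Banach spaces with the $\ell^1$ norm. \emph{Appl. Comput. Harmon. Anal.}, 34:96--116, 2013.
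\bibitem{cstein} C. M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151, 1981.
\bibitem{stein} M. L. Stein. \emph{Interpolation of Spatial Data}. Springer, 1999.
\bibitem{steinwart} I. Steinwart. Conditioning of Banach space valued Gaussian random variables: An approximation approach based on martingales. arXiv preprint, 2024.
\bibitem{vb} E. Vazquez and J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479, 2009.
\bibitem{wtw} W. Wang, R. Tuo, and C. F. J. Wu. On prediction properties of kriging: Uniform error bounds and robustness. \emph{J. Amer. Statist. Assoc.}, 115:920--930, 2020.
\bibitem{wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem{wsh} D. Winkle, I. Steinwart, and B. Haasdonk. Convergence analysis of a greedy algorithm for conditioning Gaussian random variables. arXiv:2502.10772, 2025.
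\bibitem{wsh2} D. Winkle, I. Steinwart, and B. Haasdonk. Convergence rates for realizations of Gaussian random variables. arXiv:2508.13940, 2025.
\bibitem{ys} S. J. Yakowitz and F. Szidarovszky. A comparison of kriging with nonparametric regression methods. \emph{J. Multivariate Anal.}, 16:21--53, 1985.
\end{thebibliography}

\end{document}
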